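# Low-Rank Multivariate Regression without Covariate Dithering: Minimax Rates and the Role of the Corank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Ng showed that low-rank multivariate regression (LRMR) keeps its $n^{-1/2}$ error rate when the covariates are quantized with a triangular dither. We determine how much of this guarantee survives, for any estimator, when the dither is removed. The $d_1$ covariates have an unknown $\beta$-Hölder density and are rounded to a grid of step $\delta$. The coefficient matrix has rank $r$. For noiseless responses we find the minimax error up to constants, jointly in $n$ and $\delta$. It is governed by the corank $\nu=d_1-r$. For fixed $\delta$, its order is $1/n$ if $\nu=0$, $1/\sqrt{n\log n}$ if $\nu=1$, and
$$n^{-\min\left\{\frac{\beta+1}{2\beta+\nu+1},\ \frac1\nu\right\}}\qquad\text{if }\nu\ge2 .$$
Thus the parametric rate survives exactly when $\nu\le1$, and smoothness beyond $\beta=1/(\nu-2)$ does not improve the exponent. With Gaussian noise, the minimax error is $(\log n)^{-2+o(1)}$ for every $\nu\ge1$. No dither narrower than one cell restores a polynomial rate.

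**Index Terms:** multiresponse regression, quantization, dithering, minimax lower bound, corank.

## I. Introduction

A uniform quantizer replaces a real number $a$ by $\mathcal Q_\delta(a)=\delta(\lfloor a/\delta\rfloor+\frac12)$. Adding a random dither beforehand makes the low moments of the quantization noise independent of the input. This requires a noise source at the sensor, and it cannot be done for data that were already rounded. Classical rounding theory suggests that little is lost without it, provided the input has a smooth density [4], [5].

We examine this question in the LRMR model
$$y_k=\Theta_0^\top x_k+\epsilon_k,\qquad k=1,\dots,n,\tag{1}$$
where $\Theta_0\in\mathbb R^{d_1\times d_2}$ has rank $r$. Chen, Wang and Ng [1] quantize $x_k$ with a triangular dither and apply a corrected Lasso. Suppose the covariates are well conditioned and of unit scale, $\|\Theta_0\|_{op}\le1$, $\delta\le1$, and the noise level is $\sigma$. Their Theorem 2(b) then gives, with high probability, the error
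$$O\Big((\sigma+\delta)\sqrt{r(d_1+d_2)/n}\Big).\tag{2}$$

The case for dithering in [1] rests on an example with binary covariates and rounded responses, and on the bias of a particular covariance estimator. Neither rules out that a better estimator attains (2) from undithered continuous covariates. Indeed, we will see that $\Theta_0$ is then identifiable. Our contributions are as follows.

- For noiseless responses, we determine the minimax error for every rank and every smoothness, uniformly in $\delta$ (Theorems 1 and 2). For $\nu\ge2$ it is $\delta/\sqrt n$ times an explicit positive power of $1+n\delta^{2\beta}$. We also find the rate for matrices in general position, which can be strictly faster.
- We prove a lower bound with explicit dependence on the dimension. It shows that the sample size must be exponential in $\nu$ for an accuracy that is polynomial in $1/\nu$.
- For Gaussian noise, we show that the minimax error is $(\log n)^{-2+o(1)}$. It decays more slowly than every power of $n$ under any dither narrower than one cell (Theorem 3).

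### A. Related works

Regression with dithered covariates is studied in [1], [2], [3]. The lower bound in [3] is a Cramér–Rao bound for one dithered Gaussian covariate. For undithered covariates, Sheppard's corrections remove the leading bias as $\delta\to0$ [4], but are in general inconsistent at fixed $\delta$. Manski and Tamer [6] obtain identification regions for interval-valued regressors under conditional mean restrictions. To our knowledge, no minimax rate was known for rounded covariates with an unknown density, even with a single response.

The closest mathematical precedent is the estimation of the endpoint of a univariate distribution. When the density vanishes to order $\nu$ there, exponents of the form $(\beta+1)/(2\beta+\nu+1)$ go back to Hall [7]. The rate $1/\sqrt{n\log n}$ for $\nu=1$ goes back to Woodroofe [8]. We show that the corank plays the role of this order, and that the rest of the data cannot improve the rate. The second exponent $1/\nu$ comes from a different mechanism, namely one small coefficient hidden behind $\nu$ large ones.

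Several of our tools are borrowed. The first test in Lemma 4 is a form of consistent reconstruction [9], and tests are combined in the manner of Le Cam and Birgé [10]. Moment matching and Chebyshev polynomials are standard in functional estimation [11], [12]. A lower bound of order $(\log n)^{-2-\varepsilon}$ is known for the different problem of estimating a convex body under Gaussian noise [13].

### B. Outline

Section II collects notation and two lemmas. Section III establishes the noiseless rates, and Section IV treats Gaussian noise. Section V concludes. The proof of Theorem 3 is in the Appendix.

## II. Preliminaries

**(Notation).** We write $d=d_1$ and $\nu=d-r$. We assume that $1/\delta$ is an integer, at least $2$. The grid $\delta\mathbb Z^d$ cuts $[-1,1]^d$ into *cells*, which we label by their centers. The center of the cell containing $x$ is $\dot x=\mathcal Q_\delta(x)$.

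Fix $\beta>0$ and put $m_0=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $m_0$ and the $(\beta-m_0)$-Hölder seminorms of those of order $m_0$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp,O(\cdot)$ depend only on $d$ and $\beta$. On a cube, for $0<t\le1$,
$$|\partial^\alpha g|\le At^{-|\alpha|}\ \text{ for all }|\alpha|\le\lceil\beta\rceil\quad\Longrightarrow\quad\|g\|_{C^\beta}\lesssim At^{-\beta}.\tag{3}$$
We fix a smooth even $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### A. Two-point bounds

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $H^2(P,P')\le\|P-P'\|_1$. The following is Le Cam's method [14, Ch. 2].

**Lemma 1.** *Suppose two models with parameters $\Theta,\Theta'$ have single-sample laws with $H^2\le1/(4n)$. Then every estimator based on $n$ samples has expected Frobenius error at least $\|\Theta-\Theta'\|_F/4$ under one of them.*

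*Proof.* The $n$-sample laws have total variation distance at most $\sqrt{nH^2}\le\frac12$. So the two expected errors add up to at least $\frac12\|\Theta-\Theta'\|_F$. ∎

### B. Smooth functions with prescribed moments

Let $\mathcal P_m$ be the univariate polynomials of degree at most $m$, with norm $\|p\|=\max_{|s|\le1/2}|p(s)|$. Markov's inequality states that $\|p'\|\le2m^2\|p\|$. Summing the Taylor series gives, for $|s|\le\frac12$, $2m^2|t|\le1$ and $L\ge1$,
$$\Big|p(s+t)-\sum_{l<L}p^{(l)}(s)\frac{t^l}{l!}\Big|\le2(2m^2|t|)^L\|p\|.\tag{4}$$

**Lemma 2.** *There is $B=B(\beta)$ with the following property. For $m\ge2$ and every linear functional $\ell$ on $\mathcal P_m$, there is $g\in C^{\lceil\beta\rceil}(\mathbb R)$, vanishing outside $[-\frac12,\frac12]$, such that $\int pg=\ell(p)$ on $\mathcal P_m$ and $\|g^{(l)}\|_\infty\le m^B\|\ell\|$ for $0\le l\le\lceil\beta\rceil$.*

*Proof.* Let $\omega(s)=(1-4s^2)_+^{\lceil\beta\rceil+1}$. Let $q\in\mathcal P_m$ represent $\ell$ in $L^2(\omega)$, and put $g=\omega q$. By Markov's inequality, $|q|\ge\|q\|/2$ on a subinterval of length $1/(4m^2)$. On its middle third, $1-4s^2\ge1/(6m^2)$. Hence
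$$c(\beta)\,m^{-2\lceil\beta\rceil-4}\|q\|^2\le\int\omega q^2=\ell(q)\le\|\ell\|\|q\|.$$
This bounds $\|q\|$. Markov's inequality for the polynomial $\omega q$ bounds the derivatives. ∎

## III. Low-rank multivariate regression without dithering

We observe $(\dot x_k,y_k)_{k\le n}$ from (1) under the following assumption.

**Assumption 1.** The $x_k$ are i.i.d. with an unknown density in the class $\mathcal F$ of zero-mean densities $f=2^{-d}(1+g)$ on $[-1,1]^d$ with $\|g\|_{C^\beta}\le\frac12$. The $\epsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$, independent of the covariates, and $\sigma\ge0$ is known. The matrix $\Theta_0$ lies in the class $\mathcal T$ of rank-$r$ matrices whose nonzero singular values are in $[\frac14,1]$.

These covariates satisfy Assumption 1 of [1] with absolute constants, so (2) would hold under triangular dithering.

We also consider matrices in *general position*. Let $\mathcal T_\mu\subset\mathcal T$ consist of the matrices in which any $r$ rows have $r$-th singular value at least $\mu$. We fix $\mu>0$ small enough that $\mathcal T_\mu$ contains a matrix of operator norm $\frac12$. Constants in statements about $\mathcal T_\mu$ may depend on $\mu$.

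For either class $\mathcal S$, the minimax error is
$$\mathcal R_n(\mathcal S)=\inf_{\widehat\Theta}\ \sup_{\Theta_0\in\mathcal S,\ f\in\mathcal F}\mathbb E\|\widehat\Theta-\Theta_0\|_F .$$
Put $N=n\delta^{2\beta}$ and
$$\gamma_0=\frac{\beta+1}{2\beta+\nu+1},\qquad\gamma_1=\min\Big\{\gamma_0,\frac1\nu\Big\},\qquad
\tau_n(\gamma)=\begin{cases}1/n,&\nu=0,\\ 1/\sqrt{n\log n},&\nu=1,\\ n^{-1/2}(1+N)^{1/2-\gamma},&\nu\ge2.\end{cases}$$
The exponents are used only when $\nu\ge2$.

### A. Lower bounds

We first show that a smooth change of density can imitate a rescaling of one covariate, up to any given number of moments in every cell.

**Lemma 3.** *Let $m\ge2$ and $0<\tau\le c(\beta)m^{-B-2}\delta^\beta$. There is an even density $(1+g)/2$ on $[-1,1]$ with $\|g\|_{C^\beta}\le\frac14$ and $\|g\|_\infty\le4m^{B+2}\tau$ that gives all cells equal mass and has the following property. For a cell center $z$, let $\xi$ be uniform on $[-\frac12,\frac12]$, let*
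$$\xi_A=\xi+\tau(z+\delta\xi),$$
*and let $\xi_B$ have density $1+g(z+\delta s)$ on $[-\frac12,\frac12]$. Then $\xi_A$ and $\xi_B$ are bounded by $1$ and have the same first $m$ moments.*

Note that $z+\delta\xi_A=(1+\tau\delta)(z+\delta\xi)$ is the rescaled covariate.

*Proof.* We have $|\xi_A-\xi|\le\tau$. By (4), the functional $\ell_z(p)=\mathbb Ep(\xi_A)-\mathbb Ep(\xi)$ has norm at most $4m^2\tau$, and $\ell_z(1)=0$. For $z>0$, let $s\mapsto g(z+\delta s)$ be the function that Lemma 2 assigns to $\ell_z$. Extend $g$ evenly, which handles $z<0$ by symmetry. By (3), $\|g\|_{C^\beta}\le C(\beta)m^{B+2}\tau\delta^{-\beta}\le\frac14$. ∎

**Theorem 1** (Lower bounds). *Under Assumption 1, the following hold for all $\sigma\ge0$ and $n\ge3$.*

(a) (General position). $\ \mathcal R_n(\mathcal T_\mu)\gtrsim\delta\,\tau_n(\gamma_0)$.

(b) (Worst case). $\ \mathcal R_n(\mathcal T)\gtrsim\delta\,\tau_n(\gamma_1)$.

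(c) (High dimension). *If $\nu\ge2$, then $\mathcal R_n(\mathcal T)\ge c(\beta)\,\nu^{-B-3}\,\delta^{\beta+1}n^{-1/\nu}$.*

*Proof.* The estimator can add noise itself, so we take $\sigma=0$. Write $P_{\Theta,f}$ for the law of $(\dot x,y)$, and $f_\circ$ for the uniform density.

*Step 1. Construct a vector field tangent to the grid.*

Fix $\Theta\in\mathcal T_\mu$ with $\|\Theta\|_{op}=\frac12$. For each $r$-subset $I$ of the coordinates, let $A_Ix$ be the unique vector supported on $I$ with $\Theta^\top A_Ix=\Theta^\top x$. Then $\|A_I\|_{op}\le1/\mu$.

Put $s_i=\sin(\pi x_i/\delta)$, and let $D(x)$ be the $r$-th largest of the $|s_i|$. If $D\le t$, then at least $\nu+1$ of the $|s_i|$ are at most $t$. Therefore
$$\operatorname{vol}\{x\in[-1,1]^d:D(x)\le t\}\lesssim t^{\nu+1}.\tag{5}$$

On $\{D>0\}$, define $s_I=\prod_{i\in I}s_i$ and $\lambda_I=s_I^2/\sum_Js_J^2$. Let $S=\max_I|s_I|$. A product of $r-j$ distinct factors $|s_i|$ is at most $S/D^j$, so $|\partial^\alpha s_I|\lesssim S(\delta D)^{-|\alpha|}$. Since $\sum_Js_J^2\asymp S^2$, the quotient rule gives $|\partial^\alpha\lambda_I|\lesssim(\delta D)^{-|\alpha|}$.

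For $0<t\le1$, set
$$\chi_t=1-\prod_I\Big(1-\prod_{i\in I}\big(1-\zeta(s_i/t)\big)\Big),\qquad v_t(x)=\chi_t(x)\sum_I\lambda_I(x)A_Ix.$$
The cutoff $\chi_t$ is $0$ on $\{D\le t/2\}$ and $1$ on $\{D\ge t\}$. Thus $v_t$ is smooth and odd, and on the cube
$$|\partial^\alpha v_t|\lesssim(\delta\max\{D,t\})^{-|\alpha|},\qquad|\alpha|\le\lceil\beta\rceil+1.\tag{6}$$
We have $\Theta^\top v_t(x)=\Theta^\top x$ on $\{D\ge t\}$. Moreover, the $i$-th entry of $v_t$ vanishes when $x_i\in\delta\mathbb Z$, because only sets $I\ni i$ contribute to it.

*Step 2. Move the covariates inside their cells.*

Let $\Phi_t(x)=x+\tau\delta v_t(x)$, where $t_0:=C_0\tau\le t\le1$. For a large constant $C_0$, the displacement is $\frac12$-Lipschitz by (6). So $\Phi_t$ is injective and moves $x_i$ by at most $\frac12\operatorname{dist}(x_i,\delta\mathbb Z)$. It maps each open cell into itself, and its boundary into the boundary. The image of the open cell is then open and relatively closed in it. Hence $\Phi_t$ is a diffeomorphism of each open cell.

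Let $U$ be uniform on the cube. Then $X_t=\Phi_t^{-1}(U)$ lies in the same cell as $U$ and has the even density $f_t=2^{-d}\det\nabla\Phi_t\asymp1$. By (3) and (6),
$$|2^df_t-1|\lesssim\frac{\tau}{\max\{D,t\}},\qquad\|2^df_t-1\|_{C^\beta}\lesssim\frac{\tau}{\delta^\beta t^{\beta+1}}.\tag{7}$$

Put $\Theta'=(1+\tau\delta)\Theta\in\mathcal T_\mu$. Whenever $D(X_{t_0})\ge t_0$, we have $\Theta^\top U=\Theta'^\top X_{t_0}$. So (5) gives $H^2(P_{\Theta,f_\circ},P_{\Theta',f_{t_0}})\lesssim\tau^{\nu+1}$.

The density $f_{t_0}$ may be too rough to lie in $\mathcal F$, but it agrees with $f_t$ on $\{D>t\}$. The triangle inequality and data processing for $H$, followed by a dyadic summation using (5), give
$$H^2(P_{\Theta,f_\circ},P_{\Theta',f_t})\lesssim\tau^{\nu+1}+\int_{D\le t}\frac{\tau^2\,dx}{\max\{D,\tau\}^2}\lesssim\begin{cases}\tau,&\nu=0,\\\tau^2\log(1/\tau),&\nu=1,\\\tau^2t^{\nu-1},&\nu\ge2.\end{cases}\tag{8}$$
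By the first bound in (7), the case $t=1$ of (8) also holds with $f_\circ$ in place of $f_t$.

If $\nu\le1$ or $N\le1$, we use this last version with $\tau=c\,\tau_n(\gamma_0)$. Otherwise we take
$$t=N^{-1/(2\beta+\nu+1)},\qquad\tau=c\,\delta^\beta t^{\beta+1}\asymp\tau_n(\gamma_0).$$
Then $f_t\in\mathcal F$ by (7), and $n\tau^2t^{\nu-1}=c^2$. In all cases $H^2\le1/(4n)$ for small $c$, and Lemma 1 proves (a).

*Step 3. Hide one small coefficient.*

Let $\nu\ge2$. Define $\Theta(\eta)\in\mathcal T$ through the responses
$$y_1=\frac{x_1+\dots+x_\nu+\eta x_{\nu+1}}{2\sqrt\nu},\qquad y_j=\frac{x_{\nu+j}}2\ \ (2\le j\le r),\qquad y_j=0\ \ (j>r),$$
where subscripts now denote coordinates. Let $\eta\le\frac14$. Apply Lemma 3 with $m=\nu$ and the largest permitted $\tau$. We compare two models with independent covariates.

- In model A, the parameter is $\Theta((1+\tau\delta)\eta)$ and all covariates are uniform.
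- In model B, the parameter is $\Theta(\eta)$. The covariate $x_{\nu+1}$ has density $(1+g)/2$, and the others are uniform.

The parameters are $\eta\tau\delta/(2\sqrt\nu)$ apart, and $\dot x$ has the same law in both models. Given $\dot x$, the responses $y_j$ with $j\ge2$ are independent of $y_1$ and have the same law in both. The response $y_1$ is the same affine function of $Z+\eta\xi_A$ or $Z+\eta\xi_B$, respectively. Here $Z$ is a sum of $\nu$ independent uniform variables on $[-\frac12,\frac12]$.

By the Irwin–Hall formula, these two variables have densities
$$p_*(u)=\frac{\eta^{\nu-1}}{(\nu-1)!}\sum_{j=0}^\nu(-1)^j\binom\nu jq_*\Big(\frac{u-u_j}\eta\Big),\qquad q_*(s)=\mathbb E(s-\xi_*)_+^{\nu-1},\tag{9}$$
where $*\in\{A,B\}$ and $u_j=j-\nu/2$. The moments match, so $q_A=q_B$ outside $[-1,1]$. Inside this interval, both lie between $0$ and $(s+1)^{\nu-1}$. Hence
$$\|p_A-p_B\|_1\le(4\eta)^\nu/\nu!.$$
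The choice $\eta=\frac18n^{-1/\nu}$ and Lemma 1 prove (c).

*Step 4. Sharpen the dependence on $\delta$.*

Let $q_0(s)=\mathbb E(s-\xi)_+^{\nu-1}=\frac1\nu[(s+\frac12)_+^\nu-(s-\frac12)_+^\nu]$. Since $\nu\ge2$, the function $\sqrt{q_0}$ is locally Lipschitz. We have $q_0(s-\tau)\le q_A(s)\le q_0(s+\tau)$ and $q_B=(1+O(\tau))q_0$. Thus $|\sqrt{q_A}-\sqrt{q_B}|\lesssim\tau$ on $[-1,1]$.

The densities $p_A$ and $p_B$ differ only within distance $\eta$ of the points $u_j$. Near $u_0$, only the term $j=0$ of (9) is nonzero, so this region contributes $O(\eta^\nu\tau^2)$ to $H^2$. The same holds near $u_\nu$, by reflection. Near any other $u_j$, we have $p_B\gtrsim1$ and $|p_A-p_B|\lesssim\eta^{\nu-1}\tau$, which contributes $O(\eta^{2\nu-1}\tau^2)$.

Therefore $H^2\lesssim\eta^\nu\delta^{2\beta}$. For $N\ge1$, the choice $\eta=cN^{-1/\nu}$ gives
$$\mathcal R_n(\mathcal T)\gtrsim\delta^{\beta+1}N^{-1/\nu}\asymp\delta\,\tau_n(1/\nu).$$
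Together with (a), applied with a value of $\mu$ depending only on $d$, this proves (b). ∎

### B. Matching upper bounds

Let $\sigma=0$. For $n\ge r$, the responses almost surely span the row space of $\Theta_0$. We express them in an orthonormal basis determined by that space, and so may assume $d_2=r$.

Let $(\mathcal S,\gamma)$ be $(\mathcal T_\mu,\gamma_0)$ or $(\mathcal T,\gamma_1)$. For $0<\tau\le1$, put $\rho=\min\{\tau\delta^{-\beta},1\}$ and
$$\mathcal E(\tau)=\begin{cases}\tau,&\nu=0,\\\tau^2\log(e/\tau),&\nu=1,\\\tau^2\rho^{1/\gamma-2},&\nu\ge2.\end{cases}$$
For $\tau>1$, put $\mathcal E(\tau)=1$.

**Lemma 4.** *There is $c_0\in(0,\frac12)$ such that, for every $T\in\mathcal S$ and $\tau>0$, some test of*
$$H_0:\ \|\Theta_0-T\|_F\le c_0\tau\delta\qquad\text{against}\qquad H_1:\ \tfrac12\tau\delta\le\|\Theta_0-T\|_F\le3\tau\delta$$
*has both error probabilities at most $Ce^{-cn\mathcal E(\tau)}$, uniformly over $f\in\mathcal F$.*

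*Proof.* We say that a test has *exponent* $E$ if its error probabilities are at most $Ce^{-cnE}$.

*Step 1. Eliminate $r-1$ covariates.*

Let $T_I$ be an $r\times r$ row submatrix of $T$ with the largest absolute determinant. By the Cauchy–Binet formula, $\|T_I^{-1}\|_{op}\lesssim1$. For a column $u$ of $T_I^{-1}$, put
$$w=Tu,\qquad b=(T-\Theta_0)u/\delta.$$
The vector $w$ has at most $\nu+1$ nonzero entries, one of which equals $1$. By Cramer's rule, $\|w\|_\infty=1$. If $T\in\mathcal T_\mu$, every nonzero entry has modulus at least $\mu^r$.

In each cell we use coordinates $s\in[0,1]^d$, defined by $x_i=\dot x_i+\delta\operatorname{sgn}(w_i)(\frac12-s_i)$ with $\operatorname{sgn}0=1$. We can observe
$$G:=\frac{w^\top\dot x-u^\top y}\delta+\frac{\|w\|_1}2=G_0(s)+b^\top x,\qquad G_0(s):=\sum_i|w_i|s_i.$$

A *corner* is the set of cells contained in $\{x:\varsigma_ix_i\ge\frac12\text{ for all }i\}$, for a sign vector $\varsigma$. It contains at least a fraction $6^{-d}$ of the cells. There are constants $c_1,C_1$, independent of $c_0$, with the following properties.

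- Under $H_0$, $\|b\|_1\le c_0C_1\tau$ for every $u$.
- Under $H_1$, $\|b\|_1\le C_1\tau$ for every $u$, and $\|b\|_1\ge4c_1\tau$ for some $u$. For this $u$, we have $b^\top x\le-2c_1\tau$ on the corner $\varsigma=-\operatorname{sgn}b$.

We build one test for each of the $r2^d$ choices of $u$ and corner $\mathcal Z$, and reject $H_0$ if any of them rejects. Under $H_1$, it suffices to analyze the choice just described.

*Step 2. Test the support.*

Reject if some sample in $\mathcal Z$ has $G<-c_1\tau$. Under $H_0$ this never happens, provided $c_0C_1\le c_1$. Under $H_1$ it happens as soon as a sample in $\mathcal Z$ has $G_0<c_1\tau$. So this test has exponent $\Pi(\tau)$, where
$$\Pi(h):=\prod_{i:\,w_i\ne0}\min\{1,h/|w_i|\}\ge\min\{1,h\}^{\nu+1}.$$
This settles $\nu=0$, and every $\nu$ when $\tau\gtrsim1$. From now on, $\tau$ is below a small constant.

*Step 3. Construct a boundary kernel.*

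Let $M\ge2$ be a constant to be fixed. Call $h\le1/M$ *admissible* if, with $J=\{i:|w_i|\ge Mh\}$,
$$\eta:=\sum_{i\notin J}|w_i|\le h/4\qquad\text{and}\qquad C_1\tau\le h/4.$$
For such $h$, put
$$\nu'=|J|-1,\qquad w_*=\min_{i\in J}|w_i|,\qquad\kappa=\eta+h(h/w_*)^\beta.$$
Let $K$ be $(-1)^{\nu'+1}$ times the derivative of order $m_0+\nu'+1$ of $a\mapsto\zeta(a)a^{m_0+1}/(m_0+1)!$. Integration by parts gives
$$\int_0^\infty K(v+a)\frac{v^{\nu'+l}}{(\nu'+l)!}\,dv=\frac{(-1)^la^{l+1}}{(l+1)!},\qquad0\le l\le m_0,\quad|a|\le\tfrac12.\tag{10}$$

Define $\psi_h(\cdot)=hK(\cdot/h)/\Pi(h)$ and $\Lambda(F)=\int_{[0,1]^d}\psi_h(G_0(s))F(s)\,ds$. We claim that
$$|\Lambda(F)|\lesssim\kappa\|F\|_{C^\beta}.\tag{11}$$
To see this, fix the coordinates outside $J$, and put $a=\sum_{i\notin J}|w_i|s_i/h\le\eta/h$. Substitute $v_i=|w_i|s_i/h$ for $i\in J$. The integral over $s_J$ becomes
$$h\int_{\mathbb R_+^J}K\Big(\sum_{i\in J}v_i+a\Big)F\,dv,$$
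because the constraints $s_i\le1$ hold automatically on the support of the kernel. Expand $F$ in $s_J$ at $0$ to order $m_0$. The remainder contributes $O(h(h/w_*)^\beta\|F\|_{C^\beta})$. A monomial of degree $l$, integrated over $\{\sum v_i=v\}$, gives a multiple of $v^{\nu'+l}$. By (10), it contributes $O(ha^{l+1}\|F\|_{C^\beta})=O(\eta\|F\|_{C^\beta})$. This proves (11).

Next we compute the response of the kernel to $b$. Let $F_z(s)$ be the density $f$ in the coordinates of a cell $z\in\mathcal Z$, and set
$$\Gamma_z=\int_{[0,1]^d}\big[\psi_h(G_0+b^\top x)-\psi_h(G_0)\big]F_z\,ds.$$
We replace $x$ and $F_z$ by their values $x^0$ and $F_z^0$ at $s_J=0$. Both integrands are supported on $\{\sum_J|w_i|s_i\le2h\}$. This set has volume $O(\Pi(h))$, and on it $s_i\le2/M$ for $i\in J$. Also $|\psi_h'|\lesssim1/\Pi(h)$. So the replacement costs $O(\|b\|_1M^{-\min\{\beta,1\}})$, and (10) with $l=0$ gives
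$$\Gamma_z=\int(b^\top x^0)F_z^0\,ds_{J^c}+O\big(\|b\|_1M^{-\min\{\beta,1\}}\big).$$
The implied constant does not depend on $M$. We fix $M$ large enough that
$$\Gamma_z\le-c_2\tau\ \text{ under }H_1,\qquad|\Gamma_z|\lesssim c_0\tau\ \text{ under }H_0.\tag{12}$$

*Step 4. Reduce the bias using neighboring cells.*

We claim that there is a known function $\varphi_z$ of $\dot x$, supported within $O(1)$ cells of $z$, with
$$|\varphi_z|\lesssim\kappa,\qquad|\delta^d\Lambda(F_z)-\mathbb E\varphi_z(\dot x)|\lesssim\delta^{d+\beta}\kappa.\tag{13}$$
If $2/\delta<m_0+1$, then $\delta\asymp1$, and $\varphi_z=0$ works by (11).

Otherwise, choose a cubical block of $(m_0+1)^d$ cells containing $z$, and extend the coordinates $s$ affinely to it. Let $\widetilde F_z$ be the polynomial of degree at most $m_0$ in each variable that has the same integral as $F_z$ over each cell of the block. It exists and is unique. In one variable, a polynomial with zero integral over $m_0+1$ disjoint intervals has $m_0+1$ zeros, and the general case is a tensor product.

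The map $F_z\mapsto\widetilde F_z$ is linear and bounded, and it reproduces polynomials of degree at most $m_0$. On the block, $F_z$ is within $O(\delta^\beta)$ of its Taylor polynomial in $C^\beta$. Hence $\|F_z-\widetilde F_z\|_{C^\beta}\lesssim\delta^\beta$. By (11), $\delta^d\Lambda(\widetilde F_z)$ is a linear combination of the probabilities of these cells, with known coefficients of size $O(\kappa)$. These coefficients define $\varphi_z$, and (11) gives (13).

Now consider the statistic
$$W_h=\psi_h(G)\mathbf 1\{\dot x\in\mathcal Z\}-\sum_{z\in\mathcal Z}\varphi_z(\dot x),\qquad\mathbb EW_h=\delta^d\sum_{z\in\mathcal Z}\Gamma_z+O(\kappa\delta^\beta).$$
Suppose $\kappa\le c_3\rho$, so that $\kappa\delta^\beta\le c_3\tau$. Choose $c_3$ and $c_0$ small. By (12), $\mathbb EW_h\le-2c_4\tau$ under $H_1$, and $\mathbb EW_h\ge-c_4\tau$ under $H_0$.

Since $\kappa\lesssim h$ and $\mathbb P(\psi_h(G)\ne0)\lesssim\Pi(h)$, we have $|W_h|\lesssim h/\Pi(h)$ and $\mathbb EW_h^2\lesssim h^2/\Pi(h)$. We reject when the sample mean of $W_h$ is below $-\frac32c_4\tau$. As $\tau\lesssim h$, Bernstein's inequality gives the exponent
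$$\tau^2\,\Pi(h)/h^2.\tag{14}$$

*Step 5. Choose the bandwidth for $\nu\ge2$.*

Put $M'=4dM$. By the pigeonhole principle, there is $\rho'\in\{c_3\rho M'^{-l}:0\le l\le d\}$ such that no $|w_i|$ lies in $(\rho'/M',\rho']$. Let $w_*$ be the smallest $|w_i|$ exceeding $\rho'$, and take
$$h=M^{-1}(\rho'w_*^\beta)^{1/(\beta+1)}.$$
Then $\rho'\le Mh\le w_*$, so this $w_*$ agrees with that of Step 3. Moreover, $\eta\le d\rho'/M'\le h/4$ and $\kappa\le\rho'\le c_3\rho$.

If $C_1\tau\le h/4$, then $h$ is admissible and we obtain (14). Otherwise $h\lesssim\tau\le\rho\lesssim h$, and Step 2 gives the same exponent up to a constant. In both cases,
$$\frac{\Pi(h)}{h^2}\ge\frac{h^{\nu-1}}{w_*}\asymp\rho^{\frac{\nu-1}{\beta+1}}\,w_*^{\frac{\beta(\nu-1)}{\beta+1}-1}.$$
For $T\in\mathcal T_\mu$ we have $w_*\asymp1$, so the right side is of order $\rho^{1/\gamma_0-2}$. In general, it is monotone in $w_*\in[\rho',1]$. It is therefore at least a constant times $\min\{\rho^{1/\gamma_0-2},\rho^{\nu-2}\}=\rho^{1/\gamma_1-2}$.

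*Step 6. Combine bandwidths for $\nu=1$.*

Besides its entry $1$, the vector $w$ has at most one nonzero entry $w'$; put $w'=0$ if there is none. If $|w'|\le\tau^{1/4}$, then $\Pi(\tau)\ge\tau^{7/4}$ and Step 2 suffices.

Otherwise, take all dyadic $h$ between $4C_1\tau$ and $\tau^{1-\beta/(2\beta+2)}$. There are $L\asymp\log(1/\tau)$ of them. For small $\tau$, each is admissible, with
$$\eta=0,\qquad\nu'=1,\qquad\Pi(h)\ge h^2,\qquad\kappa\le\tau^{1+\beta/4}\le c_3\rho.$$
When $\nu'=1$, the kernel $K$ vanishes on $[-\frac12,\frac12]$. So at most one $\psi_h(G)$ is nonzero for any sample. Thus $W=\sum_hW_h$ satisfies $|W|\lesssim1/\tau$ and $\mathbb EW^2\lesssim L$. Its mean is at most $-2c_4L\tau$ under $H_1$, and at least $-c_4L\tau$ under $H_0$. Bernstein's inequality gives the exponent $L\tau^2$. ∎

**Theorem 2** (Minimax rates). *Under Assumption 1 with $\sigma=0$, for $n\ge C\log(1/\delta)$,*
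$$\mathcal R_n(\mathcal T_\mu)\asymp\delta\,\tau_n(\gamma_0),\qquad\mathcal R_n(\mathcal T)\asymp\delta\,\tau_n(\gamma_1).$$
*The constants do not depend on $n$, $\delta$ or $d_2$.*

*Proof.* The lower bounds are in Theorem 1. For the upper bounds, put $t_l=2^l\tau_n(\gamma)$ for all $l\ge0$ with $t_l\delta\le2\sqrt r$. Substitution shows that $n\mathcal E(t_0)\gtrsim1$. Since $\mathcal E(\tau)/\tau$ is nondecreasing on $(0,1]$, we get $n\mathcal E(t_l)\gtrsim2^l$ whenever $t_l\le1$. For the remaining $O(\log(1/\delta))$ values of $l$, we have $\mathcal E(t_l)=1$.

For each $l$, fix a maximal $c_0t_l\delta$-separated subset of $\mathcal S$. Run the test of Lemma 4 with $\tau=t_l$ at each of its points. Say that $\Theta\in\mathcal S$ *passes at scale $l$* if the test at its nearest point accepts. The *level* of $\Theta$ is the least $l\ge0$ such that it passes at all scales $l'\ge l$. Let $\widehat\Theta$ have the smallest level.

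Suppose $t_l\delta\le\|\widehat\Theta-\Theta_0\|_F<2t_l\delta$. If the level of $\Theta_0$ exceeds $l$, then the test nearest to $\Theta_0$ rejected a true $H_0$ at some scale $l'\ge l$. Otherwise $\widehat\Theta$ passes at scale $l$, so a test accepted at one of the $O(1)$ points of that scale for which $H_1$ holds. The probability of this event is therefore at most
$$C\sum_{l'\ge l}e^{-cn\mathcal E(t_{l'})}\lesssim e^{-c2^l}+\log(1/\delta)e^{-cn}.$$
Multiplying by $2t_l\delta$ and summing over $l$ gives
$$\mathbb E\|\widehat\Theta-\Theta_0\|_F\lesssim\delta\,\tau_n(\gamma)+\log(1/\delta)e^{-cn}.$$
For $n\ge C\log(1/\delta)$, the last term is $O(\delta/n)=O(\delta\,\tau_n(\gamma))$. ∎

**Remark 1** (When dithering can be dropped). For $\nu\le1$, undithered data give a faster rate than the order $\delta/\sqrt n$ in (2). For $\nu\ge2$, they give that order if and only if $n\lesssim\delta^{-2\beta}$. Solving $\delta\,\tau_n(\gamma_1)\asymp n^{-1/2}$ shows that an error of order $n^{-1/2}$ then takes
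$$\frac{1-2\gamma_1}{2+2\beta(1-2\gamma_1)}\log_2n+O(1)$$
bits per covariate entry. With triangular dithering, a constant number suffices.

**Remark 2** (Saturation). We have $\gamma_1<\gamma_0$ exactly when $\beta(\nu-2)>1$. As $\beta\to\infty$, the exponent in general position tends to $\frac12$, while the worst-case exponent stays at $1/\nu$. For example, take $d_1=12$, $r=2$ and $\beta=4$. The two rates are then $n^{-5/19}$ and $n^{-1/10}$.

**Remark 3** (Low rank makes the problem harder). In (2), a smaller rank reduces the error. Without dither it worsens the exponent, since $r$ independent responses can eliminate only $r-1$ of the unobserved rounding errors. By Theorem 1(c), an error of $\frac12c(\beta)\nu^{-B-3}\delta^{\beta+1}$ requires $n\ge2^\nu$. Under (2), the same error takes polynomially many samples. All our lower bounds remain valid if the responses are quantized too.

## IV. Regression with noisy responses

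The tests of Section III use the edge of the conditional distribution of $y$ in each cell. Gaussian noise blurs this edge. The parameter remains identifiable, but a single missing rank now rules out every polynomial rate.

In this section and the Appendix, constants may depend on all parameters other than $n$.

**Theorem 3** (Gaussian noise). *Under Assumption 1, let $\sigma>0$, $\nu\ge1$ and $\varepsilon>0$. The following hold for all large $n$.*

(a) (No dither).
$$(\log n)^{-2-\varepsilon}\lesssim\mathcal R_n(\mathcal T)\lesssim\frac{(\log\log n)^4}{(\log n)^2}.$$

(b) (Narrow dither). *Suppose instead that $\dot x_k=\mathcal Q_\delta(x_k+\phi_k)$. The dither $\phi_k$ is unobserved and independent of the data, and its entries are i.i.d. from any known law on $[-a,a]$, where $a<\delta/2$. Then $\mathcal R_n(\mathcal T)\gtrsim n^{-\varepsilon}$.*

The proof is in the Appendix.

**Remark 4** (Smoothness does not help). The exponent $2$ in (a) depends on neither $\beta$ nor $\nu$. The hard instance again contains one small coefficient, now of size about $(\log n)^{-2}$. In the same model, triangular dithering gives the rate $n^{-1/2}$ by (2).

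## V. Conclusions

The covariate dither of [1] cannot be replaced by a better estimator, even when the covariate density is very smooth and the noise law is known. For noiseless responses, we determined the cost of removing it up to constants, as a function of the corank, the smoothness and the resolution. With Gaussian noise, removing it makes the rate logarithmic.

Some questions remain. The constants in Theorem 2 depend on $d_1$. Our upper bounds use unquantized responses and exhaustive search. Theorem 3(a) leaves a factor $(\log n)^{o(1)}$ undetermined, and Theorem 3(b) does not cover dithers that span a full cell or more.

## Appendix

We use one standard fact. Suppose two random variables are bounded by $A$ and have the same moments of order less than $L$. After adding independent $\mathcal N(0,\sigma^2)$ noise, their laws satisfy
$$\|P-P'\|_1\le2(A/\sigma)^L/\sqrt{L!}.\tag{15}$$
This follows from Taylor's formula in $L^1$, because the $L$-th derivative of the noise density has $L^1$ norm at most $\sigma^{-L}\sqrt{L!}$.

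In both lower bounds below, $\Theta(\eta)\in\mathcal T$ has noiseless responses $y_1=(x_1+\eta x_2)/2$ and $y_j=x_{j+1}/2$ for $2\le j\le r$. Its other responses are zero. This is possible because $\nu\ge1$. The covariates $x_3,\dots,x_d$ are i.i.d. uniform and independent of $(x_1,x_2)$.

### A. The proof of Theorem 3(a)

*Step 1. The lower bound.*

Put $m=\lceil\log n\rceil$ and $\eta=m^{-2-\varepsilon}$. Fix an integer $L\ge2$ with $\varepsilon L>B$. Apply Lemma 3 with degree $L$, which gives $g$ and $\tau>0$ independent of $n$. This matches $L$ moments. We match the remaining moments up to order $m$ by perturbing the law of $x_1$ as well.

Fix a cell, and let $\xi_A,\xi_B$ be the variables of Lemma 3 for its second coordinate. Let $\xi_1$ be independent of them and uniform on $[-\frac12,\frac12]$. On $\mathcal P_m$, define
$$\ell(p)=\mathbb Ep(\xi_1+\eta\xi_A)-\mathbb Ep(\xi_1+\eta\xi_B).$$
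By (4) and the matched moments, $\|\ell\|\le4(2m^{-\varepsilon})^L$. Also, $\ell$ vanishes on affine functions.

Fix a smooth probability density $\omega$ with support inside $(-\frac12,\frac12)$. Define an operator on $\mathcal P_m$ by $(\mathcal Ap)(s)=\int p(s+\eta s')\omega(s')\,ds'$. By (4), $\|\mathcal A-\mathrm{Id}\|\le4m^2\eta\le\frac12$ for large $n$. Lemma 2, applied to $\ell\circ\mathcal A^{-1}$, gives $\tilde g$ with
$$\iint p(s+\eta s')\,\tilde g(s)\,\omega(s')\,ds\,ds'=\ell(p),\qquad p\in\mathcal P_m.\tag{16}$$
The derivatives of $\tilde g$ up to order $\lceil\beta\rceil$ are $O(m^{B-\varepsilon L})=o(1)$. Since $\mathcal A$ preserves degrees, $\int\tilde g=\int s\tilde g(s)\,ds=0$.

Model A has parameter $\Theta((1+\tau\delta)\eta)$ and uniform covariates. Model B has parameter $\Theta(\eta)$. In it, $(x_1,x_2)$ has the density
$$\frac14\Big[1+g(x_2)+\tilde g\Big(\frac{x_1-z_1}\delta\Big)\,\omega\Big(\frac{x_2-z_2}\delta\Big)\Big]$$
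on the cell with center $(z_1,z_2)$, where $\tilde g$ is the function built for that cell. The last term has zero mass and zero first moments. It vanishes to order $\lceil\beta\rceil$ on the cell boundary and has $C^\beta$ norm $o(1)$. So the covariate density is in $\mathcal F$ for large $n$.

Both models give $\dot x$ the same law. By (16), given $\dot x$, the noiseless first response has the same first $m$ moments in both, and it is bounded by $1$. The other responses are conditionally independent of it and have the same law in both. By (15), the $L^1$ distance is at most $2\sigma^{-m}/\sqrt{m!}$, which is below $1/(4n)$ for large $n$. The parameters are $\eta\tau\delta/2$ apart, so Lemma 1 gives the lower bound.

*Step 2. The upper bound.*

Let $m=\lfloor c\log n/\log\log n\rfloor$, and let $\theta_j$ be the $j$-th column of the parameter. Consider the moments
$$\mathbb E\big[(\theta_j^\top x)^l\,\mathbf 1\{\dot x=z\}\big]$$
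for all $j$, all cells $z$ and all $l\le2m$. Each is the mean of $\sigma^l\mathrm{He}_l(y_j/\sigma)\mathbf 1\{\dot x=z\}$, where $\mathrm{He}_l$ is the probabilists' Hermite polynomial. This variable has second moment at most $(Cm)^{2m}\le n^{1/5}$ for small $c$. By Chebyshev's inequality, all the sample means are accurate to $n^{-1/5}$, except with probability $O(mn^{-2/5})$.

Fix a sequence in $\mathcal T\times\mathcal F$ whose moment vectors are dense among those of the class. Let $(\widehat\Theta,\hat f)$ be its first member whose moments are all within $2n^{-1/5}$ of the sample means. If there is none, take its first member. On the good event, the moments of the fitted and true pairs differ by at most $3n^{-1/5}$.

In the cell $z$, the right endpoint of the support of $\theta_j^\top x$ is
$$e_z=\theta_j^\top z+\tfrac\delta2\|\theta_j\|_1.$$
Let $e$ and $e+t$, with $t\ge0$, be its values under the two pairs. Let $p$ be the Chebyshev polynomial of degree $m$ for the interval $[e-3\sqrt d,\,e]$. The absolute coefficients of $p^2$ sum to at most $C^m$.

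Under the pair with endpoint $e$, we have $\mathbb E[p^2(\theta_j^\top x)\mathbf 1\{\dot x=z\}]\le1$. Under the other pair, the event $\{\dot x=z,\ \theta_j^\top x\ge e+t/2\}$ has probability $\gtrsim t^d$. On this event, $p^2\ge\frac14\exp(cm\sqrt t)$. Therefore
$$t^d\exp(cm\sqrt t)\lesssim1+C^mn^{-1/5}\lesssim1,$$
which forces $t\lesssim(\log m/m)^2$.

For two cells adjacent in direction $i$, the endpoints $e_z$ differ by $\delta$ times the $i$-th entry of $\theta_j$. So $\|\widehat\Theta-\Theta_0\|_F\lesssim(\log m/m)^2$ on the good event. The bad event contributes $O(mn^{-2/5})$, since $\mathcal T$ is bounded. ∎

### B. The proof of Theorem 3(b)

For a scalar $x\in[-1,1]$, let $\pi_z(x)=\mathbb P(\mathcal Q_\delta(x+\phi)=z)$. Discard the levels $z$ for which $\pi_z$ vanishes almost everywhere. Fix an integer $L\ge1/\varepsilon$.

We first show that the functions $x^l\pi_z(x)$, with $0\le l\le L$, are linearly independent. Suppose $\sum_zp_z\pi_z=0$ almost everywhere, for polynomials $p_z$. For $z\in(-1,1)$, only $\pi_z$ is nonzero on the interval $|x-z|<\delta/2-a$, so $p_z=0$. The only other possible levels are $\pm(1+\delta/2)$. Their functions $\pi_z$ have disjoint supports, so their polynomials vanish too.

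By this independence, any values of the integrals $\int x^l\pi_zg$ are attained by some $g\in C_c^\infty(-1,1)$ that depends linearly on those values. So for a small constant $\tau\in(0,1)$, there is $g$ with $\|g\|_{C^\beta}\le\frac12$ and
$$\int x^l\pi_z(x)(1+g(x))\,dx=(1+\tau)^l\int x^l\pi_z(x)\,dx\qquad\text{for all }z\text{ and }0\le l\le L.$$
Summing over $z$ with $l=0,1$ shows that $(1+g)/2$ is a zero-mean density.

We compare two models with independent covariates. The first has parameter $\Theta((1+\tau)\eta)$ and uniform covariates. The second has parameter $\Theta(\eta)$, with $x_2$ of density $(1+g)/2$ and the other covariates uniform. Reveal every covariate except $x_2$.

The level $\dot x_2$ has the same law in both models. Given $\dot x_2$, the contributions of $x_2$ to $y_1$ are bounded by $\eta$ and share their first $L$ moments. By (15), the $L^1$ distance between the models is $O(\eta^L)$. Taking $\eta=cn^{-1/L}$ in Lemma 1 gives $\mathcal R_n(\mathcal T)\gtrsim n^{-1/L}\ge n^{-\varepsilon}$. ∎
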